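\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defa}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\JJ}{\mathbb{J}}

\begin{document}

\title{A Short Proof of the Exact Inference Criterion for Network Topology and Piecewise Linear Confirmation Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the criterion of Mao and Akyol for recovering a directed social network and its confirmation bias parameters from one fully observed, noiseless opinion trajectory. As in their work, the bias is piecewise linear, the information sources hold opinion zero and have at least one follower, and uniqueness is among real parameter values. Sufficiency follows by subtracting consecutive updates. The necessity of both conditions of the criterion follows from one explicit change in the parameters of a single individual. No auxiliary lemma is needed. The proof also shows that the condition of a nonzero initial opinion must cover every individual who is not known to be a non-follower. Two examples show that this reading cannot be dropped, and that the rank condition need not be necessary once the parameters are constrained to be nonnegative.
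\end{abstract}

\section{Introduction}

Recovering who influences whom from a record of opinions is a basic inverse problem for social networks. One line of work estimates the network, for instance from its steady states \cite{wai} or from noisy observations \cite{noisy}. Another asks when a finite noiseless trajectory determines the network exactly \cite{lyap,MA}. This paper belongs to the second line.

Mao and Akyol \cite{MA} posed the exact question for the model of \cite{spread}, which adds information sources and confirmation bias to the Friedkin--Johnsen dynamics \cite{FJ}. They form two matrices $\bP$ and $\bQ$ from the increments of the observed opinions. Their main theorem \cite[Theorem~2]{MA} concerns piecewise linear bias and sources held at zero. It says that the weights and bias parameters are determined precisely when the followers of the sources have nonzero initial opinions and $\bX\bP=\bQ$ has exactly one real solution. Their proof passes through a closed form of the trajectory, an observability-type matrix, a Krylov description of $\ker\bP$, and an orthogonal block diagonalization.

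Our starting point is that the two conditions are the two factors of a single one: $x_i(0)\bP$ is invertible for each possible follower $i$. A null vector of this matrix can be turned directly into a second network with the same observed opinions. The paper contains the following.
\begin{itemize}
\item We prove both directions of the criterion, for real parameter values and every observation length, from the update rule alone. The whole argument is Appendix~A.
\item The proof allows any prior set of possible followers that contains the true, nonempty one. For a known follower set it gives the statement of \cite{MA}. For an unknown one it shows that all initial opinions must be nonzero.
\item We derive the reconstruction formulas and the other theorems of \cite{MA} in a few lines each.
\end{itemize}
The criterion, the formulas and the use of increments are due to \cite{MA}. Our contribution is the shorter argument and the clarification of the hypotheses.

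Section~II sets up the model and compares our argument with earlier ones. Section~III states the criterion, and Section~IV treats the other two inference problems of \cite{MA}. Section~V gives the examples and Section~VI concludes. Proofs are in the appendices.

\section{Preliminaries}

\subsection{Notation}
The individuals form the set $\VV=\{1,\dots,n\}$, and the information sources form a finite set $\mathbb{K}$. The set $\II\subseteq\VV$ consists of the followers, that is, the individuals who listen to a source. We write $\mathbf{e}_i$ for the $i$th standard basis vector of $\mathbb{R}^n$, and $[\bX]_{i,j}$ and $[\bX]_{i,:}$ for an entry and a row of a matrix $\bX$.

\subsection{Social Network Model}
Individual $i$ has opinion $x_i(k)\in[0,1]$ at time $k$ and innate opinion $s_i=x_i(0)$. In the model of \cite{spread,MA},
\begin{equation}
x_i(k+1)=\alpha_i s_i+\sum_{j\ne i}w_{i,j}x_j(k)+\sum_{\ell\in\mathbb{K}}\hat w_{i,\ell}\,u_\ell .
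\label{general}
\end{equation}
The social weights $w_{i,j}$ and the source opinions $u_\ell$ are constant. The source weights $\hat w_{i,\ell}$ vanish for $i\notin\II$. For followers they may depend on $x_i(k)$, and this dependence is the confirmation bias. The resistance $\alpha_i$ makes the coefficients in \eqref{general} sum to one.

In the main setting all sources hold opinion zero and are merged into one. Its weight on individual $i$ is $\beta_i-\gamma_i|x_i(k)|=\beta_i-\gamma_ix_i(k)$, where $\beta_i,\gamma_i$ are positive on $\II$ and zero elsewhere. Eliminating $\alpha_i$ gives
\begin{align}
x_i(k+1)={}&s_i+\sum_{j\ne i}w_{i,j}\bigl(x_j(k)-s_i\bigr)\nonumber\\
&+s_i\bigl(\gamma_ix_i(k)-\beta_i\bigr).
\label{update}
\end{align}
In vector form, with $\bs=\bx(0)$,
\begin{equation}
\bx(k+1)=\bA\bs+\bW\bx(k).
\label{vector}
\end{equation}
Here $\bA$ is diagonal with $[\bA]_{i,i}=1-\sum_{j\ne i}w_{i,j}-\beta_i$, and
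\begin{equation}
[\bW]_{i,i}=s_i\gamma_i,\qquad [\bW]_{i,j}=w_{i,j}\quad(j\ne i).
\label{W}
\end{equation}

\subsection{Related Prior Work}
The only written proof of the criterion that we know is the original one, which builds on the Lyapunov equation method of van Waarde, Tesi and Camlibel \cite{lyap}. It rests on Proposition~1, Corollary~1 and Lemmas~1 and~2 of \cite{MA}, and occupies Appendices A, C, D and F there. Its necessity part offsets a change in $\bW$ by the opposite change in $\bA$. The resulting matrix $\bA$ need not be diagonal, so it need not come from any parameter values. We avoid this difficulty by changing the parameters themselves.

A second route can be assembled from general identification theory. Identifiability from one trajectory is characterized for linear systems in \cite{SRS} and for affine systems in \cite{DRS}. By \cite[Proposition~6]{inform}, input and state data determine an unstructured linear system exactly when the stacked data matrix has full row rank. To apply this to \eqref{vector}, one appends a constant input and converts the resulting rank condition into one on a Gram matrix of differences, as in \cite[Theorem~1]{finite}. One must then return from unstructured systems to the parameters of \eqref{update}. In particular, the second system needed for necessity has to respect the constrained rows of the non-followers, and the case $s_i=0$ needs its own argument.

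That route is also elementary, and we share with it the standard idea of perturbing along a vector that annihilates the data. Our proof dispenses with the general identification result, the augmented matrix and the rank conversion. The return to the parameters and the case $s_i=0$ are both handled by the single formula \eqref{change}. The pattern of our sufficiency argument, in which one takes differences and then recovers the constant term, is that of \cite{MA}. It also appears in \cite{finite} and, for a two-layer opinion model, in \cite{twolayer}.

\subsection{Problem Formulation}
We keep the numbering of the problems in \cite{MA}. In each of them all opinions are observed without noise.

\textbf{Inference Problem I}: Under \eqref{update} with $\II\ne\emptyset$, recover all $w_{i,j}$, $\beta_i$ and $\gamma_i$.

\textbf{Inference Problem II}: Under \eqref{general} with constant source weights and arbitrary constant source opinions, recover all $w_{i,j}$.

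\textbf{Inference Problem III}: Under \eqref{general} with an unknown bias model, recover the weights $w_{i,j}$ with $i\notin\II$. This is the part of the third problem that \cite{MA} solves exactly.

\section{Inference Problem I}

Fix $m\ge1$. With the increments $\bd(k)=\bx(k+1)-\bx(k)$, the data matrices of \cite{MA} are
\begin{equation}
\bP=\sum_{k=0}^{m-1}\bd(k)\bd(k)^\top,\quad
\bQ=\sum_{k=0}^{m-1}\bd(k+1)\bd(k)^\top .
\label{PQ}
\end{equation}
They use the opinions $\bx(0),\dots,\bx(m+1)$, that is, the updates at times $k=0,\dots,m$.

\subsection{Solvability of Inference Problem I}
Uniqueness depends on which parameter values compete with the true ones, so we make this class explicit. Fix a set $\JJ$ of \emph{possible followers} with
\[
\emptyset\ne\II\subseteq\JJ\subseteq\VV .
\]
The choice $\JJ=\II$ means that the followers are known, and $\JJ=\VV$ means that nothing is known about them.

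\begin{defa}[Solvability]
A \emph{candidate} is a family of real numbers $\tilde w_{i,j}$ $(j\ne i)$, $\tilde\beta_i$, $\tilde\gamma_i$ with $\tilde\beta_i=\tilde\gamma_i=0$ for $i\notin\JJ$. It \emph{fits} if the observed opinions satisfy \eqref{update} with these parameters for all $i\in\VV$ and $k=0,\dots,m$. Problem~I is \emph{solvable} if the true parameters are the only candidate that fits.
\label{def}
\end{defa}

As in the proof in \cite[Appendix~F]{MA}, candidates carry no sign constraints. We write $\widetilde{\bW}$ for the matrix \eqref{W} of a candidate.

\begin{thm}
Problem~I is solvable, in the sense of Definition~\ref{def}, if and only if
\begin{equation}
s_i\ne0\quad\text{for every } i\in\JJ
\label{nonzero}
\end{equation}
and exactly one $\bX\in\mathbb{R}^{n\times n}$ satisfies $\bX\bP=\bQ$. The latter condition is equivalent to $\operatorname{rank}\bP=n$.
\label{main}
\end{thm}

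\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

\begin{rem}
For $\JJ=\II$, this is \cite[Theorem~2]{MA}. If no non-follower starts at zero, it is that statement for every $\JJ$, including $\JJ=\VV$. In the remaining case, where a non-follower starts at zero and is not known to be a non-follower, the conditions of \cite{MA} are not sufficient; see Section~\ref{ex1}.
\end{rem}

The rank condition can also be expressed through the model. Put $\bL=\bA+\bW-\mathbf{I}$, where $\mathbf{I}$ is the identity matrix. The next statement contains \cite[Theorem~1]{MA} and its converse.

\begin{cor}
For $m\ge n$, Problem~I is solvable if and only if \eqref{nonzero} holds and
\[
\operatorname{rank}\,[\bL\bs,\ \bW\bL\bs,\ \dots,\ \bW^{n-1}\bL\bs]=n .
\]
\label{krylov}
\end{cor}

\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

\subsection{Exact Solution to Inference Problem I}
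We also obtain the formulas of \cite[Theorem~3]{MA}.

\begin{cor}
Suppose that \eqref{nonzero} holds and $\operatorname{rank}\bP=n$, and put $\bX=\bQ\bP^{-1}$. Then $w_{i,j}=[\bX]_{i,j}$ for all $j\ne i$. For $i\in\JJ$ and any $k\in\{0,\dots,m\}$,
\begin{align*}
\gamma_i&=[\bX]_{i,i}/s_i,\\
\beta_i&=1-\sum_{j\ne i}[\bX]_{i,j}-\frac{x_i(k+1)-[\bX]_{i,:}\,\bx(k)}{s_i}.
\end{align*}
\label{formulas}
\end{cor}

\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

\section{Inference Problems II and III}

These two problems need only the subtraction of consecutive updates, applied to one individual at a time. For $0\le r\le p$, let $\bP_{r,p}$ and $\bQ_{r,p}$ be the sums in \eqref{PQ} taken over $k=r,\dots,p$.

\begin{prop}
Under \eqref{general}, suppose that the source weights of individual $i$ are constant in time and that $\operatorname{rank}\bP_{r,p}=n$. Then
\[
w_{i,j}=[\bQ_{r,p}\bP_{r,p}^{-1}]_{i,j}\quad\text{for all } j\ne i .
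\]
\label{rows}
\end{prop}

\begin{IEEEproof}
The proof is given in Appendix~C.
\end{IEEEproof}

In Problem~II every individual has constant source weights, which gives \cite[Corollary~3]{MA}. In Problem~III the non-followers have zero source weights, which gives \cite[Theorem~4]{MA}.

\section{Examples}

Two examples show the role of the conventions in Definition~\ref{def}. In both, $m\ge2$ and $\II=\{1\}$, with $s_1=1$, $\beta_1=\frac12$ and $\gamma_1=\frac14$. Social weights that are not listed are zero. Thus $x_1(k)$ begins with $1,\frac34,\frac{11}{16}$.

\subsection{A Non-Follower Who Starts at Zero}
\label{ex1}
Take $n=2$, $s_2=0$ and $w_{2,1}=\frac12$. The increments
\[
\bd(0)=\bigl(-\tfrac14,\tfrac12\bigr)^\top,\qquad
\bd(1)=\bigl(-\tfrac1{16},-\tfrac18\bigr)^\top
\]
are linearly independent. Hence $\bP$ is invertible, and the only follower has a nonzero initial opinion. However, $\beta_2$ and $\gamma_2$ drop out of \eqref{update}. Making individual~2 a follower with $\tilde\beta_2=\frac14$ and $\tilde\gamma_2=\frac18$ leaves the trajectory unchanged and keeps all weights and resistances nonnegative. So \eqref{nonzero} must be imposed on $\JJ$, and not only on $\II$.

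\subsection{Nonnegative Candidates}
Sufficiency in Theorem~\ref{main} passes to any smaller class of candidates that contains the true parameters. Necessity need not. Take $n=3$, $s_2=s_3=1$ and $w_{2,1}=w_{3,1}=\frac12$. Then $x_2(k)=x_3(k)$ for all $k$, and
\[
\bd(0)=\bigl(-\tfrac14,0,0\bigr)^\top,\quad
\bd(1)=\bigl(-\tfrac1{16},-\tfrac18,-\tfrac18\bigr)^\top .
\]
Hence $\ker\bP$ is spanned by $(0,1,-1)^\top$. For a candidate that fits, \eqref{normal} below gives $(\widetilde{\bW}-\bW)\bP=\mathbf{0}$, so each row of $\widetilde{\bW}-\bW$ has the form $(0,t,-t)$. The last two columns of $\bW$ are zero. If the candidate is nonnegative, then $t=0$ in every row. It follows that $\widetilde{\bW}=\bW$, which fixes the weights and each $\gamma_i$, and the first update fixes each $\beta_i$. The parameters are therefore unique among nonnegative candidates, although $\bP$ is singular.

\section{Conclusion}
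With real candidates, sources at zero and at least one follower, the piecewise linear model can be inferred exactly if and only if $x_i(0)\bP$ is invertible for every possible follower $i$. One subtraction proves sufficiency, and one change of parameters proves necessity. Under sign constraints the condition remains sufficient but can fail to be necessary, and we have not characterized uniqueness in that setting.

\appendices

\section*{Appendix A: Proof of Theorem \ref{main}}
Consider a candidate that fits. Subtracting consecutive updates gives $\widetilde{\bW}\bd(k)=\bd(k+1)$ for $0\le k<m$. Multiplying by $\bd(k)^\top$ and summing, we get
\begin{equation}
\widetilde{\bW}\bP=\bQ .
\label{normal}
\end{equation}
In particular the true $\bW$ solves $\bX\bP=\bQ$, so this equation has exactly one solution if and only if $\bP$ is invertible. As $\JJ\ne\emptyset$, the two conditions of the theorem together say that $s_i\bP$ is invertible for every $i\in\JJ$.

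\emph{Sufficiency.} By \eqref{normal}, a candidate that fits has $\widetilde{\bW}=\bQ\bP^{-1}=\bW$. That is, $\tilde w_{i,j}=w_{i,j}$ and $s_i\tilde\gamma_i=s_i\gamma_i$. Then \eqref{update} at $k=0$ gives $s_i\tilde\beta_i=s_i\beta_i$. For $i\in\JJ$ we cancel $s_i$, and for $i\notin\JJ$ the bias parameters are all zero.

\emph{Necessity.} Suppose that $s_i\bP\bv=\mathbf{0}$ with $i\in\JJ$ and $\bv\ne\mathbf{0}$, where we choose $\bv=\mathbf{e}_i$ if $s_i=0$. Then
\[
\sum_{k=0}^{m-1}\bigl(s_i\bv^\top\bd(k)\bigr)^2=s_i^2\,\bv^\top\bP\bv=0,
\]
so $s_i\bv^\top\bx(k)$ is constant for $k=0,\dots,m$. Change only the parameters of individual $i$, to
\begin{equation}
\begin{aligned}
\tilde w_{i,j}&=w_{i,j}+s_iv_j\quad(j\ne i),\qquad
\tilde\gamma_i=\gamma_i+v_i,\\
\tilde\beta_i&=\beta_i+\bv^\top\bs-s_i\sum_{j\ne i}v_j .
\end{aligned}
\label{change}
\end{equation}
For $k=0,\dots,m$, the right side of \eqref{update} changes by
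\begin{align*}
&s_i\Bigl(\sum_{j\ne i}v_j\bigl(x_j(k)-s_i\bigr)+v_ix_i(k)-\bv^\top\bs+s_i\sum_{j\ne i}v_j\Bigr)\\
&\qquad=s_i\bv^\top\bigl(\bx(k)-\bx(0)\bigr)=0 .
\end{align*}
So this candidate fits. It is not the true one: either $v_i\ne0$ and $\gamma_i$ has changed, or $s_iv_j\ne0$ for some $j\ne i$ and $w_{i,j}$ has changed. \hfill$\blacksquare$

\section*{Appendix B: Proofs of Corollaries \ref{krylov} and \ref{formulas}}
By \eqref{vector}, $\bd(0)=\bL\bs$ and $\bd(k+1)=\bW\bd(k)$. Hence $\bP=\mathbf{D}\mathbf{D}^\top$ with $\mathbf{D}=[\bL\bs,\dots,\bW^{m-1}\bL\bs]$, and $\operatorname{rank}\bP=\operatorname{rank}\mathbf{D}$. For $m\ge n$, the Cayley--Hamilton theorem shows that the first $n$ columns of $\mathbf{D}$ span all the others. Corollary~\ref{krylov} now follows from Theorem~\ref{main}.

For Corollary~\ref{formulas}, \eqref{normal} gives $\bW=\bQ\bP^{-1}$. We read $w_{i,j}$ and $\gamma_i$ from \eqref{W}, and solve row $i$ of \eqref{vector} for $\beta_i$. \hfill$\blacksquare$

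\section*{Appendix C: Proof of Proposition \ref{rows}}
Let $\mathbf{w}^\top$ be the row with entries $w_{i,j}$ for $j\ne i$ and zero in position $i$. The source weights of $i$ are constant, so $\alpha_i$ is constant too, and \eqref{general} reads $x_i(k+1)=c+\mathbf{w}^\top\bx(k)$ for a constant $c$. Thus $d_i(k+1)=\mathbf{w}^\top\bd(k)$. Multiplying by $\bd(k)^\top$ and summing over $k=r,\dots,p$ gives $[\bQ_{r,p}]_{i,:}=\mathbf{w}^\top\bP_{r,p}$. Multiplying by $\bP_{r,p}^{-1}$ finishes the proof. \hfill$\blacksquare$

\end{document}
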